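# TRAPPING PALM AT STRICT SADDLE POINTS: A SHARP HÖLDER THRESHOLD FOR ITS ORIGINAL STEP-SIZE RULE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan, Wang and Han showed that damped proximal alternating linearized minimization (PALM) escapes strict saddle points when its proximal coefficients are large. Their analysis holds the coefficients fixed, whereas PALM was defined with coefficients equal to $\gamma>1$ times the current partial Lipschitz moduli. We determine how far escape extends to this rule for two blocks. For every $\beta\in(0,1)$ we construct a function of three variables with $\beta$-Hölder Hessian on which PALM converges to a nondegenerate saddle from an open set, for every $\gamma$ and every damping factor. For undamped PALM on smooth problems we find a critical exponent $\beta_*$, given explicitly by the spectrum of the linearized iteration at a nondegenerate saddle. If $\beta>\beta_*$, escape is almost sure. If $\beta<\beta_*$, then for almost all local data some objective with those data traps a set of positive measure. With damping, the critical exponent is $1$, apart from countably many damping factors.

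**Keywords.** Hölder continuity; Output feedback; Proximal alternating linearized minimization; Strict saddle points.

**2020 MSC.** 90C26, 65K05, 37D10.

## 1. INTRODUCTION

A first-order method is usually shown to avoid saddle points by linearizing its iteration map and applying a stable manifold theorem. This requires regularity of the whole map, including the rule that selects the step sizes. In PALM, the step size of each block is a function of the other block, and the standard assumptions only bound this function. We show that its regularity can decide whether a saddle point is avoided.

We study the problem

$$\min_{x\in\mathbb R^m,\ y\in\mathbb R^n} f(x,y):=r(x)+s(y)+H(x,y)\tag{1.1}$$

under the following conditions, which imply the standing assumption of [8].

**Assumption 1.1.**

(a) The functions $r,s$ are proper, closed and weakly convex with constants $\rho_r,\rho_s$, and $r,s,f$ are bounded below.

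(b) The function $H$ is $C^2$, and its partial Lipschitz moduli
$$L_1(y):=\sup_x\|\nabla^2_{xx}H(x,y)\|,\qquad L_2(x):=\sup_y\|\nabla^2_{yy}H(x,y)\|$$
lie between two positive constants.

For $\gamma>1$ and $\alpha\in(0,1]$, one iteration sends $z=(x,y)$ to $T_\alpha z$, where

$$\begin{cases}
x^+=\operatorname{prox}_{r/\mu}\big(x-\mu^{-1}\nabla_xH(x,y)\big), & \mu=\gamma L_1(y),\\
y^+=\operatorname{prox}_{s/\sigma}\big(y-\sigma^{-1}\nabla_yH(x^+,y)\big), & \sigma=\gamma L_2(x^+),\\
T_\alpha z=(1-\alpha)z+\alpha(x^+,y^+).
\end{cases}\tag{1.2}$$

For $\alpha=1$ this is the algorithm of Bolte, Sabach and Teboulle [3], with a common factor $\gamma$ for both blocks. Fan, Wang and Han [8, Theorem 3.3] state almost sure escape for the damped scheme when there is a separable active manifold and the coefficients exceed a threshold determined at the saddle. Their Jacobian computation treats $\mu$ and $\sigma$ as constants. This leaves the following question.

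*When does PALM escape strict saddle points if it is run with its own step-size rule?*

For smooth problems and constant step sizes, escape is known for gradient, block coordinate and alternating methods [9, 10, 16]. Step sizes that vary according to a schedule fixed in advance are treated in [13, 14]. For steps that depend on the iterates, there are positive results for gradient descent with a smooth step-size function [18] and with a line search that eventually stabilizes [12]. For nonsmooth problems, Davis and Drusvyatskiy [5] use active manifolds to obtain a locally $C^1$ iteration map, and [8] follows this approach. Two known causes of failure are an objective that lacks second-order smoothness at the saddle [5], and an exceptional step size that collapses an open set onto a null set [12, 15].

These results do not decide the question for (1.2). If $\nabla^2H$ is globally $\beta$-Hölder, then so are $L_1$ and $L_2$, but $T_\alpha$ need not be Lipschitz near the saddle.

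Our contributions are as follows. First, we check by standard arguments that locally Lipschitz moduli preserve the escape mechanism of [8], for all but countably many $\alpha$. Second, for $r=s=0$ and $\alpha=1$, we prove escape from a nondegenerate saddle when the moduli are $\beta$-Hölder with $\beta>\beta_*$, where $\beta_*<1$ is given by (2.2). Third, we prove the matching lower bound. For almost all local data and every $0<\beta<\beta_*$, some $H$ with those data and with $\beta$-Hölder Hessian traps a set of positive measure. For all but finitely many $\alpha<1$, this holds for every $\beta\in(0,1)$. Finally, for each $\beta\in(0,1)$ we give one objective that traps an open set for all $\gamma>1$ and all $\alpha\in(0,1]$.

In all our examples the objective is quadratic near the saddle, and $T_1$ is a bijection under which preimages of null sets are null. Thus neither of the two causes above is responsible.

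The escape proof uses a covering argument in the spirit of Douady and Oesterlé [6]. The lower bound regards the step size as a memoryless output feedback [1, 2], and borrows from Witsenhausen [19] the idea of passing information through a quantized state. Bowen's horseshoe [4] is an earlier example in which low regularity makes a stable set have positive measure.

Section 2 contains the preliminaries, Section 3 the escape theorems and the lower bound, and Section 4 the example. Section 5 concludes.

## 2. PRELIMINARIES

Put $N=m+n$. We write $|\cdot|$ for the Euclidean norm and $\operatorname{vol}$ for Lebesgue measure. For $\beta\in(0,1]$, the class $C^{2,\beta}$ consists of the $C^2$ functions whose Hessian is bounded and globally $\beta$-Hölder. For a real function $\psi$, let $\|\psi\|_\beta$ be the sum of $\sup|\psi|$ and its $\beta$-Hölder constant. A real function on a subset of $\mathbb R^m$ extends to $\mathbb R^m$ without increasing this norm [11].

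The *stable set* of a point is the set of initial points whose orbits converge to it. A *nondegenerate saddle* of $H$ is a critical point with nonsingular indefinite Hessian.

**Definition 2.1** (Local Data). Let $r=s=0$ and let the origin be a nondegenerate saddle. Its *local data* are $Q=\nabla^2H(0)$, $\ell_1=L_1(0)$, $\ell_2=L_2(0)$ and $\gamma$. We put $q(z)=\frac12z^\top Qz$, $\mu_0=\gamma\ell_1$ and $\sigma_0=\gamma\ell_2$.

**Lemma 2.1** (Linearized Iteration). *After a linear change of variables in each block, the undamped iteration for $q$ with constant coefficients $\mu_0,\sigma_0$ is given by a symmetric positive definite matrix $S$. Its eigenvalues can be numbered so that*
$$1>\lambda_1\ge\dots\ge\lambda_p>0,\qquad \lambda_{p+1},\dots,\lambda_N>1,$$
*where $p\in\{1,\dots,N-1\}$ is the number of positive eigenvalues of $Q$.*

*Proof.* The matrices $A_1=I-Q_{xx}/\mu_0$ and $A_2=I-Q_{yy}/\sigma_0$ are positive definite. Put $B=Q_{xy}/\sqrt{\mu_0\sigma_0}$. In the variables $(\sqrt{\mu_0}A_1^{1/2}x,\sqrt{\sigma_0}\,y)$, the iteration matrix is

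$$S=\begin{bmatrix}A_1&-A_1^{1/2}B\\-B^\top A_1^{1/2}&A_2+B^\top B\end{bmatrix}\succ0.\tag{2.1}$$

Each half-step strictly decreases $q$ unless the corresponding partial gradient vanishes. Hence a full step strictly decreases $q$ at every nonzero point, and $1$ is not an eigenvalue. Iterating forward and backward shows that $q$ is positive definite on the contracting subspace and negative definite on the expanding one. This determines their dimensions. □

**Definition 2.2** (Critical Exponent). For $1\le d\le p$, put $\theta_d=(\lambda_{d+1}\cdots\lambda_N)^{1/(N-d)}$. Define

$$\theta_*=\min\{\lambda_1,\theta_1,\dots,\theta_p\},\qquad \beta_*=1-\frac{\log\lambda_1}{\log\theta_*}\in[0,1).\tag{2.2}$$

For $\beta\in(0,1)$, the inequality $\beta>\beta_*$ is equivalent to $\lambda_1^{1/(1-\beta)}<\theta_*$. If $p=1$, and in particular in the plane, then $\beta_*=0$. If $N=3$ and $p=2$, then $\beta_*>0$ exactly when $\lambda_2\lambda_3<\lambda_1^2$.

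**Definition 2.3** (Generic Data). Let $v_1,\dots,v_N$ be corresponding orthonormal eigenvectors of $S$, and let $\Pi(x,y)=(0,y)$. The data are *generic* if $\ell_1>\|Q_{xx}\|$, $\ell_2>\|Q_{yy}\|$, the $\lambda_i$ are distinct, and $\langle\Pi v_1,v_i\rangle\ne0$ for all $i$.

For fixed $\ell_1,\ell_2,\gamma$, almost every admissible $Q$ gives generic data. Indeed, (2.1) can be solved smoothly for $A_1,B,A_2$, so $Q\mapsto S$ is a local diffeomorphism. Almost every symmetric matrix has simple spectrum. Finally, almost every orthonormal frame satisfies the last condition, because $\Pi v_1$ is not a multiple of $v_1$ for almost every $v_1$.

We use the following form of Whitney's extension theorem to prescribe a partial Lipschitz modulus.

**Theorem 2.1** ([17, Chapter VI, Theorem 4]). *Let $F\subset\mathbb R^N$ be closed and $\beta\in(0,1)$. Let $(p_z)_{z\in F}$ be polynomials of degree at most two such that*
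$$|\partial^\iota p_z(z)|\le M,\qquad |\partial^\iota(p_z-p_{z'})(z)|\le M|z-z'|^{2+\beta-|\iota|}$$
*for $z,z'\in F$ and $|\iota|\le2$. Then some $G\in C^{2,\beta}$ has Taylor polynomial $p_z$ at every $z\in F$. Its derivatives of order at most two and the Hölder constant of its Hessian are bounded by $C_{N,\beta}M$.*

**Lemma 2.2** (Prescribing the Modulus). *Let $\ell_1>\|Q_{xx}\|$, $\ell_2>\|Q_{yy}\|$ and $\beta\in(0,1)$. There is $\varepsilon_0>0$ with the following property. For every $\psi:\mathbb R^m\to\mathbb R$ with $\|\psi\|_\beta\le\varepsilon_0$, there is a bounded $H\in C^{2,\beta}$ satisfying Assumption 1.1 with $r=s=0$, such that*
$$H(z)=q(z)\ \ (|z|\le1),\qquad L_1(y)=\ell_1\ \ (|y|\le1),\qquad L_2(x)=\frac{\ell_2}{1+\psi(x)}.$$

*Proof.* Take a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put $H_0(z)=\chi(M^{-1}\log|z|)q(z)$. Then $\nabla^2H_0=\chi Q+O(1/M)$. For large $M$, the two diagonal blocks of $\nabla^2H_0$ therefore have norms at most $\ell_1-\delta$ and $\ell_2-\delta$ for some $\delta>0$. Put $a_0=e^M+2$.

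Let $k(t)=\max\{1-|t|^\beta,0\}$. The function $\frac12(3k(3t)-k(t))$ is even and has integral zero. It is thus the second derivative of some $g\in C^{2,\beta}$ supported in $[-1,1]$. We have $g''(0)=1$ and $-\frac12\le g''\le k$.

Put $\varphi=\ell_2/(1+\psi)-\ell_2$. Apply Theorem 2.1 on the hyperplane $\{y_1=a_0\}$, attaching to $(x,y)$ the polynomial $(x',y')\mapsto\frac12\varphi(x)(y_1'-a_0)^2$. Its hypotheses hold with a constant $O(\varepsilon_0)$. After multiplication by a fixed cutoff, the extension $G$ is supported in the slab $|y_1-a_0|\le1$. Define
$$H=H_0+\ell_1g(x_1-a_0)+\ell_2g(y_1-a_0)+G.$$

The first two terms have disjoint supports. Hence $L_1=\ell_1+O(\varepsilon_0)$, with $L_1(y)=\ell_1$ for $|y|\le1$.

Outside the slab, $\|\nabla^2_{yy}H\|\le\ell_2-\delta$. Inside it, with $t=y_1-a_0$,
$$\|\nabla^2_{yy}H\|\le|\ell_2g''(t)+\varphi(x)|+C\varepsilon_0|t|^\beta\le\ell_2+\varphi(x)$$
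for small $\varepsilon_0$, and equality holds at $t=0$. Thus $L_2=\ell_2+\varphi$. □

For this $H$, in the coordinates of Lemma 2.1 and with $\psi$ expressed in them, iteration (1.2) near the origin is

$$x^+=(Sz)_x,\qquad T_\alpha z=Pz+\psi(x^+)\,\Pi(P-I)z,\qquad P:=(1-\alpha)I+\alpha S.\tag{2.3}$$

## 3. THEORETICAL PROOF

### 3.1. Escaping with Lipschitz Moduli

At a critical point $z^*=(x^*,y^*)$, the *frozen iteration* is (1.2) with $\alpha=1$ and the constant coefficients $\mu_0=\gamma L_1(y^*)$, $\sigma_0=\gamma L_2(x^*)$.

**Theorem 3.1.** *Let Assumption 1.1 hold. Suppose that $L_1,L_2$ are locally Lipschitz, $\gamma\inf L_1>\rho_r$ and $\gamma\inf L_2>\rho_s$. Let $z^*$ be a critical point such that*

(i) *the two proximal maps of the frozen iteration are $C^1$ near their arguments at $z^*$;*

(ii) *the Jacobian of the frozen iteration at $z^*$ has a real eigenvalue greater than one.*

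*Then the stable set of $z^*$ under $T_\alpha$ is null for all but countably many $\alpha\in(0,1]$.*

Conditions (i) and (ii) are the properties that [8] derives from a separable active manifold and large coefficients. For $r=s=0$ they hold at every nondegenerate saddle, by Lemma 2.1.

*Proof.* The subproblems are strongly convex, so $T_1$ is locally Lipschitz and fixes $z^*$. The optimality condition for $x^+$ gives
$$x^+=\operatorname{prox}_{r/\mu_0}\Big(x-\mu_0^{-1}\nabla_xH(z)-(\mu/\mu_0-1)(x^+-x)\Big).$$
The last term is a product of two locally Lipschitz functions that vanish at $z^*$, so its strict derivative there is zero. The same argument applies to $y^+$. Hence $T_\alpha$ is strictly differentiable at $z^*$, and its derivative has an eigenvalue greater than one.

Split the space into the unstable and center-stable subspaces of this derivative, with adapted norms. Consider two orbits that remain in a sufficiently small neighborhood of $z^*$. If the unstable part of their difference exceeds the center-stable part, this inequality persists and the difference grows geometrically, which is impossible. The initial points of such orbits therefore lie on a Lipschitz graph over a subset of the center-stable subspace. This is a null set.

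We globalize by a generic-parameter argument as in [12]. Wherever $T_1$ is differentiable, $\det\nabla T_\alpha$ is a nonzero polynomial in $\alpha$ of degree at most $N$. Each point thus belongs to at most $N$ of the sets $\{\det\nabla T_\alpha=0\}$, so only countably many of these sets have positive measure. For every other $\alpha$, the area formula shows that preimages of null sets are null. □

### 3.2. Escaping above the Critical Exponent

For Hölder moduli, the preceding graph argument fails. However, an undamped half-step changes one block using a step size that depends only on the other. Its effect on volume therefore involves no derivative of the step size.

**Theorem 3.2.** *Let Assumption 1.1 hold with $r=s=0$, and let the origin be a nondegenerate saddle. If $L_1,L_2$ are locally $\beta$-Hölder with $\beta_*<\beta<1$, then the stable set of the origin under $T_1$ is null.*

*Proof.* **Step 1: volume.** For fixed $y$, the map $x\mapsto x-\nabla_xH(x,y)/(\gamma L_1(y))$ is the identity minus a $C^1$ contraction, hence a diffeomorphism. The same holds for the second half-step at fixed $x$. Thus $T_1$ is a continuous bijection. By Fubini's theorem,
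$$\operatorname{vol}(T_1X)=\int_X\mathcal J\tag{3.1}$$
for Borel sets $X$, where $\mathcal J$ is the product of the two partial Jacobian determinants. It is continuous and positive, and $\mathcal J(0)=\det S$. In particular, preimages of null sets are null.

**Step 2: differences.** Let $F$ be either half-step and $D$ its frozen linearization. For $|z|,|z'|\le t$,
$$|Fz-Fz'-D(z-z')|\le o(1)|z-z'|+Ct|z-z'|^\beta\qquad(t\to0).$$
By Young's inequality, for every $\varepsilon>0$ and all sufficiently small $t$,
$$|Fz-Fz'-D(z-z')|\le\varepsilon|z-z'|+C_\varepsilon t^{1/(1-\beta)}.\tag{3.2}$$
Property (3.2) implies differentiability at the origin and is preserved by composition. Hence, in the coordinates of Lemma 2.1, it holds for $(F,D)=(T_1^K,S^K)$ for every $K$.

Choose $\theta$ with $\lambda_1^{1/(1-\beta)}<\theta<\theta_*$. Put $\lambda=\theta^{1-\beta}\in(\lambda_1,1)$ and $d=\#\{i\le p:\lambda_i>\theta\}\ge1$. Fix $K$ so large that
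$$\lambda_i^K\ge3\quad(i>p),\qquad 2\cdot3^p(\theta/\theta_d)^{K(N-d)}<1.\tag{3.3}$$
Put $\Phi=T_1^K$ and $\varepsilon=\min\{\theta^K,\lambda^K-\lambda_1^K\}$. For the rest of this proof, $|\cdot|$ is the maximum norm in the eigenbasis of $S$. The superscripts $\mathrm{st}$ and $\mathrm{un}$ denote the first $p$ and the last $N-p$ coordinates.

**Step 3: a cone inequality.** Suppose that a bounded sequence satisfies
$$|\Delta_{k+1}-S^K\Delta_k|\le\varepsilon\max\{|\Delta_k|,\varrho_k\},\tag{3.4}$$
where $\varrho_k\ge0$ is nonincreasing. Then
$$|\Delta_k^{\rm un}|\le\max\{|\Delta_k^{\rm st}|,\varrho_k\}.\tag{3.5}$$
Indeed, a violation at $k$ gives $|\Delta_{k+1}^{\rm un}|\ge2|\Delta_k|$ and $|\Delta_{k+1}^{\rm st}|\le|\Delta_k|$. The violation then persists and the sequence is unbounded.

Let $W$ be the compact set of points whose $\Phi$-orbits stay in a small closed ball $\{|z|\le t\}$. On this ball, $|\Phi z-S^Kz|\le\varepsilon|z|$. Applying (3.5) to an orbit, with $\varrho_k=0$, gives $|\Phi^kz|\le t\lambda^{Kk}$ for $z\in W$. By (3.2), for all $z,z'\in W$ the differences $\Delta_k=\Phi^kz-\Phi^kz'$ then satisfy (3.4) with $\varrho_k=\varrho_0\theta^{Kk}$, for a fixed $\varrho_0>0$.

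**Step 4: covering.** Let $X\subset\Phi^kW$ have diameter at most $\varrho_k$. By (3.4), the $i$th coordinate of $\Phi X$ ranges over an interval of length at most $(\lambda_i^K+\varepsilon)\varrho_k$. Cut the first $p$ of these intervals into pieces of length at most $\varrho_{k+1}$. This divides $\Phi X$ into at most $3^p\prod_{i\le d}(\lambda_i/\theta)^K$ sets. By (3.5), each has diameter at most $\varrho_{k+1}$. Consequently,
$$\operatorname{vol}(\Phi^kW)\le C\Big(3^p(\lambda_1\cdots\lambda_d)^K\theta^{K(N-d)}\Big)^k.$$
For small $t$, (3.1) gives
$$\operatorname{vol}(\Phi^kW)\ge\big(\tfrac12(\lambda_1\cdots\lambda_N)^K\big)^k\operatorname{vol}W.$$
By (3.3), $\operatorname{vol}W=0$. The stable set is contained in $\bigcup_k\Phi^{-k}W$, which is null. □

### 3.3. A Feedback Construction

To prove the converse, we use $\psi$ to keep orbits close to the slowest stable directions. We first solve the underlying control problem.

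Let $P=\operatorname{diag}(\nu_1,\dots,\nu_N)$ have distinct positive entries, and let $b,c\in\mathbb R^N$ have no zero entry. Coordinates are written as superscripts, and $\mathbf e_i$ are the coordinate vectors. Consider
$$\xi_j=P\xi_{j-1}+b\,\phi_j\big(\langle c,P\xi_{j-1}\rangle+\epsilon_j\big)+\delta_j,\qquad|\epsilon_j|,|\delta_j|\le\eta.\tag{3.6}$$
Here the functions $\phi_j:\mathbb R\to\mathbb R$ are to be chosen, and $\epsilon_j,\delta_j$ are errors. Put $u_j=P^{-j}\xi_j$, $b_j=P^{-j}b$ and $c_j=P^jc$. Without errors, (3.6) becomes
$$u_j=u_{j-1}+b_j\phi_j(\langle c_j,u_{j-1}\rangle).$$

A nontrivial real exponential sum with $N$ terms has at most $N-1$ real zeros. Hence any $N$ of the $b_j$ form a basis, and so do any $N$ of the $c_j$. A *window* is a set of $4N$ consecutive times. We write $[t]_R$ for the representative of $t$ modulo $R$ in $[-R/2,R/2)$.

Part (a) of the next lemma is a controllability property of rank-one bilinear systems; compare [7]. Part (b) achieves the same identity modulo $R$ with bounded controls.

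**Lemma 3.1** (Transport). *Fix a window and nonzero $w,w'\in\mathbb R^N$. Let $u$ and $u'$ denote the states before and after the window, in the absence of errors.*

(a) *There are linear $\phi_j$ such that $\langle w',u'\rangle=\langle w,u\rangle$ for all $u$.*

(b) *There are a constant $C$ and a neighborhood of $w$ such that, for every $\tilde w$ in this neighborhood and every $R>0$, some bounded Borel $\phi_j$ give*
$$\langle w',u'\rangle\equiv\langle\tilde w,u\rangle\pmod R,\qquad|u'-u|\le CR$$
*for all $u$. With errors, both relations hold up to $O(\eta)$, uniformly in $u$.*

*Proof.* Select $2N$ times in the window at which $\langle w,b_j\rangle\ne0$ and $\langle w',b_j\rangle\ne0$. Consider coefficients $a_j$ supported on these times with $w+\sum_ja_jc_j=w'$, and put $w_j=w+\sum_{i\le j}a_ic_i$.

One solution is supported on the last $N$ selected times, and has $w_j=w$ at the first $N$. Another is supported on the first $N$, and has $w_j=w'$ at the last $N$. So each of the $2N$ affine functions $a\mapsto\langle w_j,b_j\rangle$ is nonzero at one of these two solutions. All of them are therefore nonzero at some point of the segment joining the two. Fix that point, and take $\phi_j=0$ at the unselected times.

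For (a), take $\phi_j(o)=-a_jo/\langle w_j,b_j\rangle$ at the selected times. Then $\langle w_j,u_j\rangle=\langle w_{j-1},u_{j-1}\rangle$.

For (b), a small change of $w$ is absorbed by a small change of $N$ coefficients, and the denominators stay bounded away from zero. Take $\phi_j(o)=-[a_jo]_R/\langle w_j,b_j\rangle$. The same identity now holds modulo $R$, and each step has length $O(R)$. Errors add only $-a_j\epsilon_j+\langle w_j,P^{-j}\delta_j\rangle$ to the congruence and $P^{-j}\delta_j$ to the step. □

**Proposition 3.1.** *Let $0\le d<N$ and $\theta>0$. Suppose that either*

(i) *$\langle b,c\rangle=0$ and $\theta^{N-d}>\nu_{d+1}\cdots\nu_N$, or*

(ii) *$\langle b,c\rangle\ne0$ and $d=0$.*

*Then there are an integer $K\ge1$, constants $\Lambda,\eta>0$ and bounded Borel functions $\phi_1,\dots,\phi_K$ such that every solution of (3.6) satisfies*
$$\|\xi_0\|_*\le1\ \Longrightarrow\ \|\xi_K\|_*\le\theta^K,\qquad\text{where }\ \|\xi\|_*:=\max\{|\xi^{d+1}|,\dots,|\xi^{N-1}|,\Lambda|\xi^N|\}.$$

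Case (ii) is a form of output feedback nullification [2], and we include a short proof. The difficulty in case (i) is that the first $d$ coordinates may be arbitrarily large. They mask every observation, while the controls must stay bounded.

*Proof of case (ii).* Divide $K=N(4N+1)$ times into $N$ groups, each consisting of one time followed by a window. We choose linear feedbacks, starting from the last group.

Let $G$ be the product of the maps already chosen, initially $G=I$. If $G\ne0$, take a nonzero $w'$ in its row space. Let $j$ be the first time of the preceding group. Lemma 3.1(a) gives a map $F$ on the window of that group with $F^\top w'=c_j$. At time $j$ use the map $E=I-b_jc_j^\top/\langle b,c\rangle$. Then $E^\top F^\top w'=0$, so $GFE$ has smaller rank than $G$.

After $N$ groups the product is zero. Take $\Lambda=1$ and $\eta$ small, and truncate each $\phi_j$ outside the bounded range of its argument. □

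*Proof of case (i).* Until Step 4 we assume that there are no errors. Put $k_*=2N(N-d-1)$, $\tau_k=k(4N+1)$ and $J=\tau_{k_*+2}$. Window $k$ consists of the times strictly between $\tau_{k-1}$ and $\tau_k$. Define
$$w^{(0)}=w^{(k_*+1)}=\mathbf e_N,\qquad w^{(k)}=c_{\tau_k}\quad\text{for }1\le k\le k_*\text{ and }k=k_*+2.$$
Let $C_1$ be a common constant in Lemma 3.1(b) for the pairs $(w^{(k-1)},w^{(k)})$ on their windows. Fix an integer $\kappa_0\ge(k_*+1)C_1+1$, and put $\kappa_1=2\kappa_0+1$ and $C_0=2+5\kappa_1C_1$.

Let $\bar\nu<\theta$ be the geometric mean of $\nu_{d+1},\dots,\nu_N$. Choose $K\ge J$ with $C_0\bar\nu^K\le\theta^K/2$, and put $t_i=(\bar\nu/\nu_i)^K$. Then $\prod_{i>d}t_i=1$. We will arrange that
$$|u_J^i|\le2t_i\quad(d<i<N),\qquad\Lambda|u_J^N|\le C_0t_N.\tag{3.7}$$
With $\phi_j=0$ for $j>J$, this gives $\|\xi_K\|_*\le\theta^K/2$.

**Step 1: a controller with one scalar memory.** Consider the auxiliary recursion
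$$\zeta_k=\zeta_{k-1}+\langle h_k,U_{k-1}\rangle,\qquad U_k=U_{k-1}+g_k\zeta_kb_{\tau_k}\qquad(1\le k\le k_*),\tag{3.8}$$
with $U_0=u_0$ and $\zeta_0=\Lambda u_0^N$. Divide the stages into groups of $N$. In a group, let the first $h_k$ be a multiple of $\mathbf e_i$ and let the others vanish. Choose the $g_k$ so that $\sum g_kb_{\tau_k}$ is a prescribed multiple of $\mathbf e_i$. For each $d<i<N$, two such groups can perform the successive assignments
$$\zeta\leftarrow\zeta+U^i,\quad U^i\leftarrow U^i+(t_i-1)\zeta,\quad\zeta\leftarrow\zeta-U^i/t_i,\quad U^i\leftarrow U^i-t_i(t_i-1)\zeta.$$
Their composition is $(U^i,\zeta)\mapsto(t_iU^i,\zeta/t_i)$. At the end, therefore, $|U^i|\le t_i$ for $d<i<N$, and $|\zeta|\le t_N$. The $g_k$ and $h_k$ do not depend on $\Lambda$.

**Step 2: storing the memory in the state.** We will choose $R\in(0,1]$ small and then $\Lambda$ large. For $k\le k_*$, use window $k$ to transport $w^{(k-1)}+h_k/\Lambda$ to $w^{(k)}$ modulo $R$. Lemma 3.1(b) allows this for large $\Lambda$. At time $\tau_k$, use $\phi_{\tau_k}(o)=g_k\Lambda[o]_R$.

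Put $\hat\zeta_0=\zeta_0$ and $\hat\zeta_k=\hat\zeta_{k-1}+\langle h_k,u_{\tau_{k-1}}\rangle$. We claim that
$$\langle w^{(k)},u_{\tau_k}\rangle\equiv\hat\zeta_k/\Lambda\pmod R,\qquad|u_{\tau_k}-u_{\tau_{k-1}}-g_k\hat\zeta_kb_{\tau_k}|\le C_1R.\tag{3.9}$$
The congruence holds for $k=0$. As long as (3.9) holds, the pair $(u_{\tau_k},\hat\zeta_k)$ follows (3.8) with forcing at most $C_1R$. Hence there is $M\ge1$, independent of $R,\Lambda,u_0$, such that it stays within $MR$ of $(U_k,\zeta_k)$. We may also assume $|\zeta_k|\le M$, because the $h_k$ involve only the coordinates $d<i<N$.

Require $\Lambda R\ge8M$. If (3.9) holds before stage $k$, then $|\hat\zeta_k|/\Lambda\le2M/\Lambda\le R/4$. By the transport, the observation at time $\tau_k$ thus satisfies $[o]_R=\hat\zeta_k/\Lambda$, and the step taken is $g_k\hat\zeta_kb_{\tau_k}$. This step does not change $\langle c_{\tau_k},u\rangle$, since $\langle b,c\rangle=0$. This proves (3.9).

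Write $\hat\zeta=\hat\zeta_{k_*}$. For small $R$ we have $|\hat\zeta|\le2t_N$. Within each group, $\hat\zeta_k$ is constant, so the steps at the times $\tau_k$ add up to a multiple of $\mathbf e_i$ with $i\ne N$. Therefore
$$|u^N_{\tau_{k_*}}-u_0^N|\le k_*C_1R.\tag{3.10}$$
The constant here does not depend on $K$.

**Step 3: returning the memory to the last coordinate.** In window $k_*+1$, transport $w^{(k_*)}$ to $\mathbf e_N$ modulo $R$, and take $\phi_{\tau_{k_*+1}}=0$. By (3.9) and (3.10), the last coordinate is then
$$\hat\zeta/\Lambda+\kappa R\qquad\text{with }\kappa\in\mathbb Z,\ |\kappa|\le\kappa_0.$$
It remains to remove $\kappa R$. For a large integer $l$, put
$$R'=\frac R{l+1/\kappa_1},\qquad\Lambda=\frac{5\kappa_1t_N}{R'}.$$
This makes $\Lambda$ as large as Step 2 requires. Moreover, $R\equiv R'/\kappa_1\pmod{R'}$ and $|\hat\zeta|/\Lambda\le\frac25R'/\kappa_1$.

In the last window, transport $\mathbf e_N$ to $c_J$ modulo $R'$. Since $\kappa_0+\frac25<\kappa_1/2$, the observation at time $J$ satisfies
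$$\big|\kappa_1[o]_{R'}/R'-\kappa\big|\le\tfrac25.$$
Rounding thus recovers $\kappa$ from $o$. Take $\phi_J(o)=-\kappa R/b_J^N$. Then
$$\Lambda|u_J^N|\le2t_N+C_1\Lambda R'=C_0t_N.$$
During Step 3, the other coordinates move by at most $(2C_1+\kappa_0|b_J|/|b_J^N|)R$. So (3.7) holds if $R$ is small enough, and this requirement does not depend on $\Lambda$.

**Step 4: errors.** All parameters except $\eta$ are now fixed. Errors change each transport relation by $O(\eta)$, uniformly in $u_0$. At the times $\tau_1,\dots,\tau_{k_*}$ and $J$, the observations above have a fixed positive distance from the discontinuities of the feedback. The same induction therefore gives (3.7) up to $O(\eta)$. For small $\eta$, we obtain $\|\xi_K\|_*\le\theta^K$. □

### 3.4. Trapping below the Critical Exponent

**Theorem 3.3.** *Fix generic local data. There is a finite set $\mathcal A\subset(0,1)$ with the following property. Suppose that either $\alpha=1$ and $0<\beta<\beta_*$, or $\alpha\in(0,1)\setminus\mathcal A$ and $0<\beta<1$. Then there is a bounded $H\in C^{2,\beta}$ that satisfies Assumption 1.1 with $r=s=0$, has the given data, and equals $q$ on the unit ball, such that the stable set of the origin under $T_\alpha$ has positive measure.*

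*Proof.* By Lemma 2.2, it suffices to construct $\psi$ in (2.3) with $\psi(0)=0$ and $\|\psi\|_\beta$ arbitrarily small, such that a set of positive measure converges to the origin while staying in a prescribed small ball.

**Step 1: the control system.** The matrix $P$ in (2.3) has eigenvalues $\nu_i=1-\alpha+\alpha\lambda_i$. Write $\nu=\nu_1$ and $v=v_1$. For $a\in\mathbb R^m$, put
$$b=(\nu-1)\Pi v,\qquad c=P^{-1}S(a,0).$$
Then $\langle c,P\xi\rangle=\langle a,(S\xi)_x\rangle$. By genericity, $b$ has no zero coordinate in the eigenbasis. For $i\ne1$, we have $\langle v_x,(v_i)_x\rangle=-\langle\Pi v,v_i\rangle\ne0$, so every eigenvector has a nonzero $x$-part. Hence $c$ has no zero coordinate when $a$ avoids finitely many hyperplanes.

If $\alpha=1$, then $\langle b,c\rangle=0$. Since $\beta<\beta_*$, we can choose $d\le p$ and $\theta$ with $\theta_d<\theta<\nu^{1/(1-\beta)}$.

For general $\alpha$,
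$$\langle b,c\rangle=(\nu-1)\Big\langle a,\ \sum_i\frac{\lambda_i\langle\Pi v,v_i\rangle}{1-\alpha(1-\lambda_i)}(v_i)_x\Big\rangle.$$
The sum is a rational function of $\alpha$ with distinct poles and nonzero residues. Let $\mathcal A$ be its finite zero set in $(0,1)$. For $\alpha\in(0,1)\setminus\mathcal A$, choose $a$ so that also $\langle b,c\rangle\ne0$, and take $d=0$ and $0<\theta<\nu^{1/(1-\beta)}$.

In both cases, Proposition 3.1 supplies $K,\eta,\|\cdot\|_*$ and $\phi_1,\dots,\phi_K$. Let $k_0$ be a large multiple of $K$. The constants below do not depend on $k_0$.

**Step 2: the function $\psi$.** For $k\ge k_0$, write $k=lK+j-1$ with $1\le j\le K$, and put $\varrho_k=\theta^{lK}$. Given a shift $\omega_k\in[0,\eta)$, divide $\mathbb R$ into intervals with endpoints in $\omega_k+\eta\mathbb Z$. On the initial fraction $1-k^{-2}$ of each interval, called its *flat part*, let $\tilde\phi_k$ equal the value of $\phi_j$ at the left endpoint. Interpolate linearly on the rest. Then $|\tilde\phi_k|\le C$, and $\tilde\phi_k$ is $Ck^2$-Lipschitz.

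Let $X_k$ be the closed ball with center $\bar x_k=\lambda_1\nu^kv_x$ and radius $\varsigma\nu^k$, where $\varsigma=\lambda_1(1-\nu)|v_x|/3$. It has distance at least $\varsigma\nu^k$ from the origin and from all later balls. Define $\psi(0)=0$ and
$$\psi(x)=\nu^{-k}\varrho_k\,\tilde\phi_k\big(\langle a,x-\bar x_k\rangle/\varrho_k\big)\qquad(x\in X_k).$$

On $X_k$, this function is bounded by $C(\theta/\nu)^k$ and is $Ck^2\nu^{-k}$-Lipschitz. Its $\beta$-Hölder constant there is thus at most $Ck^2(\theta^{1-\beta}/\nu)^k$. Between $X_k$ and a later ball or the origin, the Hölder quotient is at most $C(\theta/\nu^{1+\beta})^k$. Both bounds tend to zero, because $\theta<\nu^{1/(1-\beta)}\le\nu^{1+\beta}$. After extension to $\mathbb R^m$, we have $\|\psi\|_\beta\to0$ as $k_0\to\infty$, uniformly in the shifts.

**Step 3: choosing the shifts.** Number the iterates from $k_0$, and write $z_k=\nu^kv+\xi_k$. As long as $(Sz_k)_x\in X_k$, (2.3) is equivalent to
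$$\xi_{k+1}=P\xi_k+\varrho_k\big(b\,\tilde\phi_k(o_k)+\delta_k\big),\tag{3.11}$$
where
$$o_k=\langle c,P\xi_k\rangle/\varrho_k,\qquad\delta_k=\tilde\phi_k(o_k)\,\nu^{-k}\Pi(P-I)\xi_k.$$

Consider (3.11) as a recursion in its own right. Start it in the set $\Omega$ where $|\xi_{k_0}|\le\theta^{k_0}$ and $\|\xi_{k_0}\|_*\le\theta^{k_0}$, which has positive measure. Call an initial point *good* if every $o_k$ lies in a flat part.

Choose the shifts independently and uniformly. For a fixed initial point, $o_k$ depends only on the earlier shifts, so it misses the flat parts with probability $k^{-2}$. The point is therefore good with probability at least $1-\sum_{k\ge k_0}k^{-2}>\frac12$. By Fubini's theorem, we can fix shifts for which the good points have measure at least $\frac12\operatorname{vol}\Omega$.

**Step 4: good points converge.** Along a good orbit, $\tilde\phi_k(o_k)=\phi_j(o_k+\epsilon_k)$ with $|\epsilon_k|\le\eta$. Suppose that $|\delta_{k'}|\le\eta$ for $k_0\le k'<k$. Applying Proposition 3.1 to each completed period, after division by $\theta^{lK}$, gives $\|\xi_{lK}\|_*\le\theta^{lK}$ for $k_0\le lK\le k$.

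The forcing in (3.11) at time $k'$ is $O(\theta^{k'})$. Hence the coordinates $i>d$ of $\xi_k$ are $O(\theta^k)$. For $i\le d$ we have $\nu_i\le\nu$, and we sum a geometric series using $\theta<\nu$. Together these give
$$|\xi_k|\le C(\theta/\nu)^{k_0}\nu^k.\tag{3.12}$$

For large $k_0$, (3.12) implies $|\delta_k|\le\eta$, which closes the induction. It also implies that $(Sz_k)_x\in X_k$ and that all iterates and half-steps stay where (2.3) is valid. Thus $(z_k)$ is an orbit of $T_\alpha$, and it converges to the origin. □

Theorems 3.1–3.3 together give the main result.

**Theorem 3.4** (Sharp Regularity for Escape). *Let $r=s=0$ and fix generic local data. For $\beta\in(0,1]$, let $\mathcal H_\beta$ be the class of functions in $C^{2,\beta}$ that satisfy Assumption 1.1 and have a saddle at the origin with these data.*

(a) *Let $\alpha=1$. If $\beta>\beta_*$, the stable set of the origin is null for every $H\in\mathcal H_\beta$. If $\beta<\beta_*$, it has positive measure for some $H\in\mathcal H_\beta$.*

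(b) *For every $H\in\mathcal H_1$, the stable set is null for all but countably many $\alpha\in(0,1)$. For all but finitely many $\alpha\in(0,1)$ and every $\beta<1$, it has positive measure for some $H\in\mathcal H_\beta$.*

## 4. AN EXAMPLE: LARGE REGULARIZATION DOES NOT ENSURE ESCAPE

The objective in Theorem 3.3 depends on $\gamma$ and $\alpha$. We now give a direct construction that works for all values of these parameters at once.

**Theorem 4.1.** *For every $\beta\in(0,1)$, there are a bounded $H\in C^{2,\beta}(\mathbb R^2\times\mathbb R)$ and a nonempty open set $\mathcal U$ with the following properties. Assumption 1.1 holds with $r=s=0$, and the origin is a nondegenerate saddle. For every $\gamma>1$ and $\alpha\in(0,1]$, all orbits of (1.2) that start in $\mathcal U$ converge to the origin.*

### 4.1. Problem Specification

Fix $\kappa>1/(1-\beta)$, and put $D=7\kappa-1$ and $g=2D-1+12\kappa^2/D$. Let
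$$q(x,y)=\tfrac12(x_1^2+y^2)+\tfrac D2x_2^2+Dx_2(y-x_1).$$
Its Hessian $Q$ has a positive diagonal and determinant $D-2D^2<0$. So the origin is a nondegenerate saddle. Take $\ell_1=\ell_2=\ell>\|Q\|$, where $\ell$ will be chosen large.

On the cusp $\Gamma=\{x:0<x_1\le\delta,\ |x_2|\le2x_1^\kappa\}$, define
$$\psi(x)=-g\,x_2/x_1.$$
For small $\delta$ and $x,x'\in\Gamma$ with $x_1\ge x_1'$,
$$|\psi(x)-\psi(x')|\le g\min\Big\{\frac{2|x-x'|}{x_1},\,4x_1^{\kappa-1}\Big\}\le4g\,\delta^{\kappa(1-\beta)-1}|x-x'|^\beta.$$
Also $|\psi|\le2g\delta^{\kappa-1}$. Hence $\psi$ extends to $\mathbb R^2$ with $\psi(0)=0$, and $\|\psi\|_\beta\to0$ as $\delta\to0$. Once $\ell$ is fixed, take $\delta$ small and let $H$ be given by Lemma 2.2.

### 4.2. Verification of Trapping

*Proof of Theorem 4.1.* Put $h=1/(\gamma\ell)<1/\ell$, $w=y-x_1$ and $u=(x_2,w)$. The matrix
$$M=\begin{bmatrix}D&D\\2D-g&1\end{bmatrix}$$
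has trace $7\kappa$ and determinant $12\kappa^2$, hence eigenvalues $3\kappa$ and $4\kappa$. Let $\|\cdot\|_M$ be the maximum norm in its eigenbasis, scaled so that $|u|\le\|u\|_M$. Define
$$\mathcal U=\{(x,y):0<x_1<\delta,\ \|u\|_M<x_1^\kappa\}.$$
On $\mathcal U$ we have $|u|\le\varepsilon x_1$, where $\varepsilon=\delta^{\kappa-1}$. The constants below depend only on $\kappa$.

The first half-step is
$$x_1^+=x_1-h(x_1-Dx_2),\qquad x_2^+=x_2-hD(x_2+w).$$
For small $h$ and $\varepsilon$, this gives $(1-2h)x_1\le x_1^+\le(1-h/2)x_1$ and $|x_2^+|\le(1+2hD)x_1^\kappa$. Therefore $x^+\in\Gamma$. The second half-step is $y^+=y-h(1+\psi(x^+))(y+Dx_2^+)$, so
$$w^+=w-h\Big[w+Dx_2+Dx_2^+-g\,x_2^+\,\frac{y+Dx_2^+}{x_1^+}\Big].$$
The fraction equals $1+O(h+\varepsilon)$. Hence
$$u^+=u-h\big[Mu+O((h+\varepsilon)|u|)\big].$$

Choose $\ell$ large and then $\delta$ small. Uniformly in $\gamma>1$ and $\alpha\in(0,1]$, the coordinates $(\tilde x_1,\tilde u)$ of $T_\alpha z$ then satisfy
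$$(1-2\alpha h)x_1\le\tilde x_1\le(1-\alpha h/2)x_1,\qquad\|\tilde u\|_M\le(1-2\kappa\alpha h)\|u\|_M.$$
Bernoulli's inequality gives $1-2\kappa\alpha h\le(1-2\alpha h)^\kappa$, so $T_\alpha\mathcal U\subset\mathcal U$. Along each orbit, $x_1$ tends to zero geometrically, and so does $u$. □

### 4.3. Discussion and Interpretation

The example satisfies the standing assumptions of [8], with the whole space as its separable active manifold. The threshold in [8, Theorem 3.3] is determined by $Q$. Along the trapped orbits, $\mu_k=\gamma\ell$, while $\sigma_k\ge\gamma\ell/2$ and $\sigma_k\to\gamma\ell$. For large $\gamma$, both coefficients exceed the threshold at every iteration. That theorem therefore does not extend to the rule (1.2) without a further hypothesis, even if the threshold is raised. The example does not contradict escape for constant coefficients.

Damping also plays a different role here than in [5, 8], where it serves to make the iteration map invertible. For smooth problems, the undamped map is already invertible, and identity (3.1) limits what a rough step size can do. Damping removes this limit, because $\sigma$ is evaluated at $x^+$, which is no longer a coordinate of the next iterate. In the plane, undamped PALM escapes every nondegenerate saddle under any Hölder condition on the moduli. For generic data and all but finitely many $\alpha<1$, damped PALM can be trapped there for every $\beta<1$.

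## 5. CONCLUSION

With its original step-size rule, two-block PALM can converge to a nondegenerate saddle from an open set, however large its coefficients are and however it is damped. Locally Lipschitz moduli restore the escape argument of [8] for all but countably many damping factors, and no smaller Hölder exponent suffices in general. For undamped PALM on smooth problems with generic local data, the critical exponent is exactly $\beta_*$. We have not decided the endpoint $\beta=\beta_*$, and we have not determined the critical exponent for degenerate saddles or for more than two blocks.
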